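# No-Regret Combinatorial Online Prediction with Vanishing Long-Term Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that repeatedly selects $m$ of $k$ forecasters, each of whom plans ahead to be selected as often as possible. The learner's utility is any symmetric Lipschitz function of the selected forecasts and a binary outcome. We measure manipulation by the number of extra selections an expert expects to obtain by lying, assuming independent events and fixed rival reports.

Under full information, regret and manipulation can both be sublinear for every $k$ **if and only if** replacing a random team member by an expert who knows the event's probability never hurts in expectation. For smooth utilities with this property, we obtain regret $O(\sqrt{T\log(T/\delta)})$ with total manipulation gain $\delta$. If such a utility is not modular, sublinear regret is possible exactly when $\log(1/\delta)=o(T)$. Under one-bit bandit feedback and a strong form of the property, the optimal gain for smooth non-modular utilities is instead $\Theta(T/\log T)$. We also determine exactly which symmetric Lipschitz monotone submodular utilities admit the approximation factor $1/2$, for every $k$, under full information.

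## 1 Introduction

In combinatorial online prediction, $k$ experts forecast a sequence of $T$ binary events. The learner selects a team of $m$ experts at each round and competes with the best fixed team. Experts value being selected, so they may distort their forecasts. Sadeghi & Fazel (2023) introduced the strategic version of this problem. The paper *No-Regret and Incentive-Compatible Combinatorial Online Prediction* (Anonymous), our starting point, studies it under bandit feedback with approximation factor $1/2$. That paper asks whether the factor is tight, which other utilities can be handled, and what happens when experts are long-term planners.

The third question governs the other two. If experts care only about the next round, separate no-regret learners for odd and even rounds make every report irrelevant to the next selection. Long-term planners pose a real difficulty. When the learner values diversity, an expert can earn a seat by reporting something she disbelieves, because it complements the other forecasts.

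We identify when this difficulty can be overcome. Call a utility *replacement-proper* if a team does not get worse, on average, when a uniformly random member's forecast is replaced by the true probability. The condition allows a lie to be the best contribution to a particular team. For symmetric Lipschitz utilities, with the manipulation gain of Definition 3.1, we prove four results.

1. **Characterization.** Under full information, sublinear regret and sublinear gain are compatible for every $k$ exactly for replacement-proper utilities (Theorems 5.1 and 5.2).
2. **Exact versus approximate incentives.** For smooth, non-modular, replacement-proper utilities, full information allows no-regret learning with any gain $e^{-o(T)}$. A gain of $e^{-\Omega(T)}$, and hence exact incentive compatibility, forces linear regret (Theorems 5.1 and 5.3).
3. **Approximation factors.** We bound the best full-information factor attainable for every $k$, utility by utility. For monotone submodular utilities, each factor $\alpha\le1/2$ is attainable exactly when a team that unanimously reports the true probability is always $\alpha$-optimal (Theorem 5.4).
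4. **Feedback.** For smooth, non-modular, strongly replacement-proper utilities, the smallest gain compatible with no regret under one-bit bandit feedback is $\Theta(T/\log T)$ (Theorems 6.1 and 6.2).

For example, let $m\ge2$ and let the utility be the members' average quadratic score plus $\lambda\in[0,1]$ times the variance of their forecasts. No-regret learning with exact incentive compatibility requires $\lambda=0$. With vanishing manipulation, it is possible precisely when $\lambda\le m/(m+1)$.

## 2 Related Works

Roughgarden & Schrijvers (2017), Freeman et al. (2020) and Zimmert & Marinov (2024) study the selection of one strategic expert. Freeman et al. also define forward-looking incentive compatibility, and we use their model of beliefs. For $m=1$ and long-term experts, Frongillo et al. (2021) obtain no regret with approximately truthful reports. Komiyama et al. (2025) obtain exact truthfulness by extending the event lotteries of Witkowski et al. (2023). We borrow their lotteries and their separation of exploration from exploitation. With one seat there is no teammate to complement, so our obstruction does not arise.

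Table 1: Settings of the closest works.

| | Seats | Utility | Incentive horizon |
|---|---|---|---|
| Frongillo et al.; Komiyama et al. | $1$ | Proper score | Long-term |
| Sadeghi & Fazel | $m$ | Two specific functions | Next round |
| Anonymous | $m$ | Submodular, affine in each loss | Next round |
| **This work** | $m$ | Symmetric Lipschitz | Long-term |

Gokul et al. (2026) separate exact truthfulness from exponentially accurate truthfulness for calibration measures. Like theirs, our proof of Theorem 5.3 uses a hybrid argument over rare histories. Our hybrids are signed measures built from Savage's (1971) representation of proper scores.

Two other ingredients are familiar. A forecaster who knows the truth can be matched only by similar forecasters, as in comparative testing (Al-Najjar & Weinstein, 2008). Leaving a default rule once it falls behind is a standard safeguard (see, e.g., Even-Dar et al., 2008).

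## 3 Preliminaries

Fix $1\le m<k$. A *team* is a set of exactly $m$ experts, and $N=\binom km$ is the number of teams. At round $t$, the learner selects a team $S_t$ using feedback from earlier rounds. Each expert $j$ reports $p_{t,j}\in[0,1]$, and an outcome $r_t\in\{0,1\}$ occurs. Team $S$ has utility $f_t(S)=u(p_{t,S},r_t)$.

**Assumption 3.1.** The function $u:[0,1]^m\times\{0,1\}\to[0,1]$ is symmetric in the reports and $L$-Lipschitz in the $\ell_1$ norm.

This assumption holds throughout. We call $u$ *smooth* if it is $C^2$ in the reports on the closed cube, and *modular* if $u(p,r)=\sum_j s(p_j,r)$ for some $s$. We call it *monotone submodular* if, for each $r$, it extends to a nonnegative monotone submodular function on finite multisets of reports. Write
$$U_b(p)=b\,u(p,1)+(1-b)\,u(p,0),$$
and write $b^j$ for $j$ copies of the report $b$.

**Learning Objectives** The first objective is to keep
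$$\mathrm{Reg}_\alpha=\sup_{(p_t,r_t)_{t\le T}}\Big\{\alpha\max_S\sum_t f_t(S)-\mathbb E\sum_t f_t(S_t)\Big\}$$
at most $o(T)$. We write $\mathrm{Reg}=\mathrm{Reg}_1$. When experts are truthful, this is regret with respect to their beliefs. The second objective is to keep the following quantity small.

**Definition 3.1.** A *scenario* for expert $i$ consists of beliefs $b_1,\dots,b_T$ and a fixed sequence of rival reports. Outcomes are independent with $r_t\sim\mathrm{Bern}(b_t)$. A *strategy* chooses her reports using the scenario, past outcomes, past selections and private randomness. The *manipulation gain* is
$$\mathrm{Gain}=\sup_{i,\ \text{scenario},\ \text{strategy}}\ \sum_{t=1}^T\Big(\Pr_{\rm strategy}[i\in S_t]-\Pr_{\rm truth}[i\in S_t]\Big).$$

Exact incentive compatibility corresponds to $\mathrm{Gain}=0$. The gain is evaluated before round 1. Section 5 also gives a guarantee after arbitrary histories.

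**Definition 3.2.** The utility is *replacement-proper* if
$$\frac1m\sum_{h=1}^m U_b(b,p_{-h})\ \ge\ U_b(p)\qquad\text{for all } b\in[0,1],\ p\in[0,1]^m. \tag{1}$$
It is *strongly replacement-proper* if, for some $c>0$, the left side always exceeds the right by at least $c\|p-b^m\|_2^2$.

The *replacement ratio* $\beta(u)$ is the largest $\alpha\in[0,1]$ such that
$$\mathbb E_A\,U_b(b^j,p_A)\ \ge\ \alpha\,U_b(b^l,p) \tag{2}$$
for all $b$, all $0\le l\le j\le m$ and all $p\in[0,1]^{m-l}$. Here $A$ is a uniform $(m-j)$-subset of the coordinates of $p$.

The *consensus ratio* $\kappa(u)$ is the largest $\alpha\in[0,1]$ with $U_b(b^m)\ge\alpha U_b(p)$ for all $b,p$. Taking $l=0$ and $j=m$ shows that $\beta\le\kappa$. By Lemma C.1, $\beta=1$ exactly when (1) holds.

Suppose $u$ is smooth and replacement-proper. Then $b^m$ maximizes $U_b$. The gradient there vanishes for $0<b<1$, and by continuity also at the endpoints. Hence, for a constant $M$,
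$$0\le U_b(b^m)-U_b(p)\le M\|p-b^m\|_2^2. \tag{3}$$

**Full Information and Full Bandit Feedback** Under full information, the learner knows $u$ and sees all reports and the outcome after each round. Under full bandit feedback, it sees only $f_t(S_t)$. Under *one-bit* feedback, it sees only a sample $Y_t\sim\mathrm{Bern}(f_t(S_t))$, which can be simulated from full bandit feedback.

## 4 Algorithm for Full Information

Each expert believes that her own probabilities are correct. If she has fewer than $m$ nearly correct rivals, we aim to guarantee her a seat, leaving nothing to gain by lying. If she has at least $m$, a truthful ranking of individuals already produces a good team. The algorithm serves both cases without knowing anyone's beliefs.

### 4.1 The Default Team

After each round $t$, draw one expert $J$ uniformly and award her a point with probability $1-(p_{t,J}-r_t)^2$. Let $c_j(t)$ be expert $j$'s total. The *default team* $P_t$ consists of the $m$ largest values of $c_j(t-1)$, with ties broken by index.

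### 4.2 Reserved Seats

Let $Q_j(t)=\sum_{s\le t}(p_{s,j}-r_s)^2$. For a threshold $\Lambda$, put $R_0=[k]$ and
$$R_t=\{j\in R_{t-1}:\ Q_j(t)\le\min_{l\in[k]} Q_l(t)+\Lambda\}.$$
A team $S$ is *compatible* at round $t$ if $R_{t-1}\subseteq S$ or $S\subseteq R_{t-1}$.

Hedge denotes exponential weights tuned for horizon $T$. Over at most $N$ teams, its expected reward is within $\sqrt{T\ln N}$ of the best team on every prefix of its run (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

---

**Algorithm 1:** Algorithm for Full Information

**Input:** $\alpha,\delta,\omega$. Set $\Lambda=\ln(14NT^2/\delta)$, $\tau=k\sqrt{T\Lambda}$ and $\Delta=\omega+(5L+4)\tau$.

Update the points and $R_t$ in every round. Run these stages in order.

1. Play the default team $P_t$.
2. Play Hedge over the compatible teams, restarting it whenever $R_t$ changes.
3. Play Hedge over all teams.

Leave stage 1 or stage 2 as soon as its $\alpha$-regret, computed over that stage's rounds, exceeds $\Delta$. In stage 2, compute this regret with the expected reward under Hedge's distribution.

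---

## 5 Analysis for Full Information

**Theorem 5.1.** *Let $\delta\in(0,1)$ and suppose $\Lambda\le T$.*

*(a) For $\alpha\le\beta(u)$ and $\omega=L\sqrt{5kmT\tau}$, Algorithm 1 has $\mathrm{Gain}\le\delta$ and*
$$\mathrm{Reg}_\alpha\le O\big((1+L)k\sqrt m\,T^{3/4}\Lambda^{1/4}\big).$$

*(b) If $u$ is smooth and replacement-proper, then $\alpha=1$ and $\omega=5Mk\tau$ give $\mathrm{Gain}\le\delta$ and*
$$\mathrm{Reg}\le O\big((1+L+Mk)\,k\sqrt{T\Lambda}\big).$$

The proof bounds the gain in each round by $\delta/T$, so it also covers experts who weight rounds by arbitrary numbers in $[0,1]$.

For a guarantee after every history, restart the algorithm every $B$ rounds with $\delta=1/T$. The current block then offers a gain of at most $B$, and all later blocks together offer at most $1$. In case (b), the choice $B=\lceil T^{2/3}\rceil$ makes both regret and this gain $\tilde O(T^{2/3})$.

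**Theorem 5.2.** *Suppose $u$ is not replacement-proper and $k=m+1$. There is $c_1>0$ such that every algorithm has $\mathrm{Reg}+\mathrm{Gain}\ge c_1T$. The same holds for every $k>m$, with $c_1$ depending on $k$, if a lone error can hurt, meaning that $U_{b_0}(p_0,b_0^{m-1})<U_{b_0}(b_0^m)$ for some $b_0,p_0$.*

These two theorems give the characterization. The next one shows how small the gain can be.

**Theorem 5.3.** *Let $u$ be smooth and not modular, and let $k>m$. There are $c_2,\delta_0>0$, depending only on $u$ and $k$, such that $\mathrm{Gain}\le\delta\le\delta_0$ implies*
$$\mathrm{Reg}\ge c_2\min\{T,\ln(1/\delta)\}.$$

Thus, for a smooth, non-modular, replacement-proper utility, gains $\delta_T\in(0,1)$ are compatible with sublinear regret if and only if $\ln(1/\delta_T)=o(T)$.

Let $\alpha^*(u)$ be the supremum of the factors $\alpha\le1$ for which, for every $k>m$, some algorithm has $\mathrm{Reg}_\alpha\le o(T)$ and $\mathrm{Gain}=o(T)$. Let $H_m=\sum_{j\le m}1/j$.

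**Theorem 5.4.** *For every utility,*
$$\beta\ \le\ \alpha^*\ \le\ \min\Big\{\kappa,\ 1-\frac{1-\beta}{2mH_m}\Big\}.$$
*If $u$ is monotone submodular, a factor $\alpha\le1/2$ is attainable for every $k$ if and only if $\alpha\le\kappa$. If $u(p,r)=\max_j s(p_j,r)$, then $\alpha^*=\kappa$.*

Complete proofs appear in Appendices A–C. We outline the incentive argument for Theorem 5.1 here.

*Proof Sketch.* Fix an expert's scenario and a target round. Call a rival close if its cumulative squared distance from her beliefs is at most $2\tau$. Closeness depends on neither the outcomes nor her strategy.

If at least $m$ rivals are close, then with high probability the default team is nearly a team of correct experts, whatever she reports. The algorithm stays in stage 1, where honesty is optimal.

Otherwise, honesty almost certainly earns her a seat in both stage 1 and stage 2. Inequality (2) says that reserving seats for correct experts is affordable, so she does not expect stage 3 to begin. □

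## 6 Strategic Experts Problem under Full Bandit Feedback

Without individual losses, the learner cannot form the default team. Exponential weights over teams is a natural substitute. It is substantially manipulable only when its temperature is comparable to the cumulative error of some rivals, so we randomize the temperature over many scales.

---

**Algorithm 2:** Algorithm for One-Bit or Full Bandit Feedback

Set $\gamma=T^{-1/4}$ and $\hat L(S)=0$ for every team. In each round:

1. With probability $\gamma$, play a uniform team $S$, observe $Y_t$, and add $(N/\gamma)(1-Y_t)$ to $\hat L(S)$.
2. Otherwise, draw $\ln\sigma$ uniformly from $[\tfrac23\ln T,\tfrac34\ln T]$. Play $S$ with probability proportional to $e^{-\hat L(S)/\sigma}$, and discard the feedback.

---

**Theorem 6.1.** *For $T\ge2$, Algorithm 2 has $\mathrm{Reg}\le(1+\ln N)T^{3/4}+NT^{7/12}$. If $u$ is smooth and strongly replacement-proper, then*
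$$\mathrm{Gain}\le\frac{24NM}{c}\cdot\frac T{\ln T}+NT^{23/24}.$$
*If $u$ is modular and replacement-proper, then $\mathrm{Gain}=0$.*

**Theorem 6.2.** *Let $u$ be smooth, strongly replacement-proper and not modular, and let $k>m$. There is $c_3>0$, depending only on $u$ and $k$, such that for $T\ge2$ every one-bit algorithm with $\mathrm{Reg}\le c_3T$ has $\mathrm{Gain}\ge c_3T/\ln T$.*

Algorithm 2 does not need to know $u$, while the lower bound holds even when $u$ is known. Both proofs are in Appendix D.

## 7 Examples

**Rewarding diversity.** For $m\ge2$ and $\lambda\in[0,1]$, let $\bar p$ be the mean report and set
$$u_\lambda(p,r)=1-\frac{1-\lambda}m\sum_j(p_j-r)^2-\lambda(\bar p-r)^2 .$$
This equals the average quadratic score plus $\lambda$ times the variance of the reports. It is the type of objective used in negative correlation learning (Liu & Yao, 1999). With $e=p-b^m$, the left side of (1) minus the right side is
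$$\frac{(m-(m+1)\lambda)\|e\|_2^2+2\lambda\big(\sum_je_j\big)^2}{m^3}.$$
So $u_\lambda$ is replacement-proper exactly when $\lambda\le m/(m+1)$, and strongly so below this threshold. It is modular only for $\lambda=0$. A lone error always hurts, so the threshold applies to every $k>m$.

**Mean pooling.** The utility $u_1$ scores the averaged forecast, and it fails (1). However, $0\le u_1-u_{m/(m+1)}\le1/(4(m+1))$. Running Algorithm 1 on $u_{m/(m+1)}$ therefore gives mean pooling a regret of $T/(4(m+1))+\tilde O(\sqrt T)$ with gain $1/T$.

**The best member.** For $u=1-\min_j(p_j-r)^2$ and $m\ge2$, a correct consensus earns $1-b(1-b)$. A team containing the reports $0$ and $1$ earns $1$. Theorem 5.4 gives $\alpha^*=3/4$ exactly.

## 8 Conclusion

For symmetric Lipschitz utilities, one inequality about a single event decides whether teams can be learned, for every pool size, with vanishing long-term manipulation. For smooth non-modular utilities satisfying its strong form, the attainable gain is almost exponentially small under full information and almost linear under one-bit feedback.

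Several questions remain. Outside the exact cases of Theorem 5.4, we determine $1-\alpha^*$ only within a factor $2mH_m$. Theorem 6.2 does not cover a learner that sees the exact value $f_t(S_t)$. Both algorithms enumerate all teams, and we do not address computational efficiency for large $m$.

## A Proof of Theorem 5.1

Each of the first two stages has $\alpha$-regret at most $\Delta+1$. The third has at most $\sqrt{T\ln N}$. Hence $\mathrm{Reg}_\alpha\le2(\Delta+1)+\sqrt{T\ln N}$, which gives both regret bounds.

For the gain, fix an expert $i$ and a scenario. Define
$$D_j(n)=\sum_{t\le n}(p_{t,j}-b_t)^2,\qquad a_n=\sum_{t\le n}\big(1-b_t(1-b_t)\big),\qquad Q_0(n)=\sum_{t\le n}(b_t-r_t)^2.$$
Note that $\Lambda\ge\max\{1,\ln N\}$ and $\tau\ge2\Lambda$.

**Lemma A.1.** *Under any strategy, with probability at least $1-\delta/(2T)$, the following hold for all $n,j,S$:*

1. $|k\,c_j(n)-a_n+D_j(n)|\le\tau$;
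2. $Q_j(n)-Q_0(n)\ge D_j(n)/2-\Lambda$;
3. $\big|\sum_{t\le n}\big(f_t(S)-U_{b_t}(p_{t,S})\big)\big|\le\sqrt{T\Lambda}$, *and likewise with $P_t$ in place of $S$.*

*Proof.* The expressions in items 1 and 3 are martingales whose increments have conditional ranges of length $k$ and $1$, respectively. By the Azuma–Hoeffding inequality, each bound fails with probability at most $2e^{-2\Lambda}$.

For item 2, write $Q_j(n)-Q_0(n)=D_j(n)-\sum_{t\le n}Z_t$, where $Z_t=2(p_{t,j}-b_t)(r_t-b_t)$. By Hoeffding's lemma, $\exp(\sum_{t\le n}Z_t-D_j(n)/2)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

Since $2\le k\le N$, the total failure probability is at most $7NTe^{-\Lambda}=\delta/(2T)$. □

Call this the *good event*.

**Lemma A.2.** *For each $n$, truthful reporting maximizes $\Pr[i\in P_n]$.*

*Proof.* For $t<n$, let $v_t(c)$ be the probability that $i\in P_n$ when the points after round $t$ are $c$ and she is truthful afterwards. The later increments are independent of $c$, so $v_t$ is nondecreasing in $c_i$.

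Condition on everything before her report in round $t$. If the lottery draws another expert, her report has no effect on the points. If it draws $i$, the expected value of $v_t$ after reporting $p$ is
$$v_t(c)+\big(1-\mathbb E(p-r_t)^2\big)\big(v_t(c+\mathbf e_i)-v_t(c)\big),$$
which is maximized at $p=b_t$. Thus $v_t(c(t))$ is a supermartingale under every strategy and a martingale under truthful reporting. □

**Lemma A.3.** *Suppose $i$ is truthful and the good event holds. Then $i\in R_t$ for all $t$, every $j\in R_t$ has $D_j(t)\le4\Lambda$, and stage 3 never starts.*

*Proof.* Here $Q_i=Q_0$. Item 2 of Lemma A.1 gives $Q_i\le Q_j+\Lambda$ for every $j$, so $i$ is never removed. If $j\in R_t$, then $Q_j(t)\le Q_0(t)+\Lambda$, and item 2 gives $D_j(t)\le4\Lambda$.

Put $d_t=\sum_{j\in R_{t-1}}|p_{t,j}-b_t|$. By Cauchy–Schwarz,
$$\sum_td_t\le k\sqrt{T(4\Lambda+1)}\le\sqrt5\,\tau.$$

Fix a comparator $S^*$ and a prefix of stage 2. Split the prefix into at most $k$ intervals on which $R=R_{t-1}$ is constant. On each interval define a compatible team $S'$. If $|R|\le m$, let $S'$ be $R$ together with a uniform $(m-|R|)$-subset of $S^*\setminus R$. Otherwise let $S'$ be any team inside $R$.

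Now replace the reports of $R$ by $b_t$. In the first case apply (2) with $j=|R|$ and $l=|R\cap S^*|$. In the second use $\kappa\ge\alpha$. The Lipschitz property gives
$$\mathbb E_{S'}U_{b_t}(p_{t,S'})\ge\alpha U_{b_t}(p_{t,S^*})-2Ld_t .$$
On each interval, Hedge loses at most $\sqrt{T\Lambda}$ against $S'$, and item 3 costs at most $2\sqrt{T\Lambda}$. Item 3 costs another $2\sqrt{T\Lambda}$ for $S^*$ over the whole prefix. The $\alpha$-regret of the prefix is therefore at most
$$2\sqrt5L\tau+(3k+2)\sqrt{T\Lambda}\le(5L+4)\tau\le\Delta.\qquad\square$$

*Proof of the gain bound.* Fix a target round $n$. Call $j\ne i$ *close* if $D_j(n-1)\le2\tau$. The scenario alone determines which rivals are close.

**Case 1: fewer than $m$ rivals are close.** Let $i$ be truthful and suppose the good event holds. By item 1, she has strictly more points after round $n-1$ than every rival who is not close. So $i\in P_n$.

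By Lemma A.3 and $4\Lambda\le2\tau$, the set $R_{n-1}$ consists of $i$ and some close rivals. It has size at most $m$, so every compatible team contains $i$. Stage 3 never starts. Hence $\Pr_{\rm truth}[i\in S_n]\ge1-\delta/(2T)$.

**Case 2: at least $m$ rivals are close.** Let $i$ use any strategy and suppose the good event holds. For $t<n$, each $j\in P_t$ either is a close rival or has at least as many points as a close rival outside $P_t$. By item 1, $D_j(t-1)\le4\tau$. Considering the last round $t<n$ in which each expert belongs to $P_t$, we obtain
$$\sum_{t<n}\sum_{j\in P_t}(p_{t,j}-b_t)^2\le k(4\tau+1)\le5k\tau.$$
It follows that
$$\sum_{t<n}\big|U_{b_t}(b_t^m)-U_{b_t}(p_{t,P_t})\big|\le\omega.$$
In part (a) this uses the Lipschitz property and Cauchy–Schwarz. In part (b) it uses (3).

Since $U_b(b^m)\ge\alpha U_b(p)$, item 3 bounds the default team's $\alpha$-regret on every prefix before round $n$ by $\omega+2\sqrt{T\Lambda}\le\Delta$. So $S_n=P_n$ on the good event, under every strategy. Lemma A.2 now gives
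$$\Pr_{\rm strategy}[i\in S_n]\le\Pr_{\rm truth}[i\in P_n]+\frac\delta{2T}\le\Pr_{\rm truth}[i\in S_n]+\frac\delta T.$$

Summing over $n$ proves $\mathrm{Gain}\le\delta$. □

## B Proofs of Theorems 5.2 and 5.3

An *environment* draws the pairs $(p_t,r_t)$ independently from a fixed law. Write $V(S)=\mathbb Ef_t(S)$, and let $X_i$ be the expected number of selections of expert $i$. Since $S_t$ is independent of $(p_t,r_t)$,
$$\mathrm{Reg}_\alpha\ge\sum_t\big(\alpha\max_SV(S)-\mathbb EV(S_t)\big). \tag{4}$$
We also use that the gain bound remains valid after averaging over scenarios.

*Proof of Theorem 5.2.* Choose $b,p$ for which the right side of (1) exceeds the left by $\gamma_0>0$. First let $k=m+1$.

In environment $E$, the outcome is $\mathrm{Bern}(b)$. Independently of it, experts $1,\dots,m$ report a uniform permutation of $p$, and expert $m+1$ copies expert $m$. For $i\in\{m,m+1\}$, obtain $E_i$ from $E$ by letting $i$ report $b$.

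In $E_i$, every team containing $i$ is worse by $\gamma_0$ than the remaining team. So $X_i(E_i)\le\mathrm{Reg}/\gamma_0$ by (4). Given the permutations, $E$ is a deviation by $i$ from her truthful play in $E_i$. Hence $X_i(E)\le X_i(E_i)+\mathrm{Gain}$. Every team contains $m$ or $m+1$, so
$$T\le X_m(E)+X_{m+1}(E)\le2\,\mathrm{Reg}/\gamma_0+2\,\mathrm{Gain}. \tag{5}$$

For $k>m+1$, call the experts beyond $m+1$ *extra*. With probability $\varepsilon$, use a round as above, with the extra experts reporting $b$. Otherwise draw the outcome from $\mathrm{Bern}(b_0)$, and let everyone report $b_0$ except one uniform extra expert, who reports $p_0$.

For a small fixed $\varepsilon$, in all three environments, every team with an extra expert is worse by some $\gamma_1>0$ than every team without one. Put $\gamma_2=\min\{\varepsilon\gamma_0,\gamma_1\}$. Then $X_i(E_i)\le\mathrm{Reg}/\gamma_2$. In $E$, the expected number of rounds selecting neither $m$ nor $m+1$ is also at most $\mathrm{Reg}/\gamma_2$. Hence $T\le3\,\mathrm{Reg}/\gamma_2+2\,\mathrm{Gain}$. □

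**Lemma B.1.** *If $u$ is smooth and not modular, there are $b\in(0,1)$ and a probability density $\rho\in C_c^\infty(0,1)$ such that $\mathbb E_{q\sim\rho^{\otimes(m-1)}}\chi(b,q)\ne0$, where*
$$\chi(p,q)=p\,\partial_1u(p,q,1)+(1-p)\,\partial_1u(p,q,0).$$

*Proof.* Non-modularity implies $m\ge2$. Suppose all these expectations vanish. By continuity they vanish for every probability measure $\rho$ on $[0,1]$.

Let $\rho$ put mass $z_j$ on $q_j$, for $j\le m-1$. The expectation is a homogeneous polynomial in $z$ that vanishes on the simplex, so it is zero. Its coefficient of $z_1\cdots z_{m-1}$ is $(m-1)!\,\chi(b,q)$. Thus $\chi\equiv0$.

Differentiate this identity in the second report and use symmetry. For both $j=1$ and $j=2$,
$$p_j\,\partial_1\partial_2u(p,1)+(1-p_j)\,\partial_1\partial_2u(p,0)=0.$$
Both mixed derivatives vanish where $p_1\ne p_2$, and hence everywhere. By symmetry $u$ is modular, a contradiction. □

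Let $I=[a,1-a]$ with $0<a<1/2$. Call a measurable $h:I\times\{0,1\}\to[0,T]$ *$\zeta$-proper* if
$$\mathbb E_{r\sim\mathrm{Bern}(b)}h(p,r)\le G(b)+\zeta\quad\text{for all }p,b\in I,\qquad\text{where } G(b)=\mathbb E_{r\sim\mathrm{Bern}(b)}h(b,r).$$

**Lemma B.2.** *Let $g_0,g_1$ be $C^\infty$ with compact support in the interior of $I$, and put $\psi=(1-p)g_1-pg_0$. Every $\zeta$-proper $h$ satisfies*
$$\sum_r\int h(p,r)g_r(p)\,dp=\int G\,(g_0+g_1-\psi')\,dp+O(T\sqrt\zeta),$$
*with a constant depending only on $g_0,g_1,I$.*

*Proof.* Let $d(p)=h(p,1)-h(p,0)$, so that $h(p,r)=G(p)+(r-p)d(p)$. The left side equals $\int G(g_0+g_1)+\int d\,\psi$. It remains to show $\int d\,\psi=-\int G\psi'+O(T\sqrt\zeta)$. We may assume $\psi\ge0$, by writing it as a difference of two nonnegative test functions.

For small $\eta>0$, $\zeta$-properness gives $\pm\eta\,d(p)\le G(p\pm\eta)-G(p)+\zeta$. Multiply by $\psi/\eta$, integrate and change variables:
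$$\pm\int d\,\psi\le\int G(p)\frac{\psi(p\mp\eta)-\psi(p)}\eta\,dp+O(\zeta/\eta)=\mp\int G\psi'+O(T\eta+\zeta/\eta).$$
For $0<\zeta\le1$, take $\eta$ to be a small constant times $\sqrt\zeta$. For $\zeta=0$, let $\eta\to0$. For $\zeta>1$, both integrals are $O(T)$. □

*Proof of Theorem 5.3.* We construct two environments that require opposite decisions about an expert $i$. We then show that she is selected almost equally often in both. It suffices to treat $\delta>0$.

**The environments.** Take $b,\rho$ from Lemma B.1. Choose a bump function $\varphi$ near $b$ with $\int\varphi(p)\,\mathbb E_q\chi(p,q)\,dp\ne0$. Choose a density $\pi\in C_c^\infty(0,1)$ that is positive on the supports of $\varphi$ and $\rho$. Choose $I$ to contain the support of $\pi$ in its interior.

Write $p$ for the report of $i$ and $q$ for the rival reports, and put $w_1(p)=p$, $w_0(p)=1-p$. For a small constant $\xi>0$,
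$$\mu_\pm(p,q,r)=\tfrac12\pi(p)\,\pi^{\otimes(k-1)}(q)\ \pm\ \xi\,(w_r\varphi)'(p)\,\rho^{\otimes(k-1)}(q)$$
are probability densities. The first term gives all teams the same value. The second contributes zero to teams without $i$. By integration by parts, it contributes $\mp\xi\int\varphi\,\mathbb E_q\chi$ to teams with $i$. Let $\gamma_0>0$ be the absolute value of this contribution.

In environment $E_\pm$, each round is *active* with probability $\varepsilon$ and is then drawn from $\mu_\pm$. In the other rounds, everyone reports $1/2$ and the outcome is a fair coin. Selecting $i$ costs $\varepsilon\gamma_0$ in one environment, and omitting her costs the same in the other. By (4),
$$2\,\mathrm{Reg}\ge\varepsilon\gamma_0\big(T-|X_i(E_+)-X_i(E_-)|\big). \tag{6}$$

**A common signed measure.** Put $v=\pi-\big((\tfrac12-p)\pi\big)'$ and $K=\int|v|\ge1$, and define
$$\nu(p,q,r)=v(p)\,w_r(p)\,\pi^{\otimes(k-1)}(q).$$
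This is a signed combination of laws under which $i$ is truthful.

Suppose a function $h(p,q,r)\in[0,T]$ is $\zeta$-proper after averaging $q$ over $\pi^{\otimes(k-1)}$, and also after averaging $q$ over $\rho^{\otimes(k-1)}$. Apply Lemma B.2 to each term of $\mu_\pm$. For $g_r=\pi/2$, we have $g_0+g_1-\psi'=v$. For $g_r=(w_r\varphi)'$, we have $g_0+g_1=\varphi'$ and $\psi=\varphi$, so the main term vanishes. Therefore, for a constant $C$,
$$\Big|\int h\,d\mu_\pm-\int h\,d\nu\Big|\le CT\sqrt\zeta. \tag{7}$$

**The hybrid argument.** Condition on the set of active rounds, and let $H$ be its size. Let $F\in[0,T]$ be the expected number of selections of $i$ as a function of the $H$ active triples $(p,q,r)$. We replace $\mu_\pm$ by $\nu$ in these coordinates, from last to first.

At coordinate $j$, fix the earlier active triples and the later reports of $i$. Average the later outcomes according to those reports, and the later rival reports according to $\pi^{\otimes(k-1)}$. This leaves a function $h(p,q,r)\in[0,T]$.

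Both averages of $h$ over $q$ are $\delta a^{-H}$-proper. To see this, let her beliefs in all other rounds equal her reports. She assigns probability at least $a^H$ to the fixed outcomes of the earlier active rounds. She may deviate at coordinate $j$ only when those outcomes occur, and this strategy gains at most $\delta$.

Integrating (7) against the earlier probability measures and the later signed measures costs a factor of at most $K^H$. Summing over $j$ and putting $B=2K/\sqrt a$ gives
$$\Big|\int F\,d\mu_\pm^{\otimes H}-\int F\,d\nu^{\otimes H}\Big|\le HK^H\,CT\sqrt{\delta a^{-H}}\le CT\sqrt\delta\,B^H.$$
Since $\mathbb EB^H\le e^{\varepsilon BT}$, we conclude that
$$|X_i(E_+)-X_i(E_-)|\le2CT\sqrt\delta\,e^{\varepsilon BT}.$$
Take $\varepsilon=\min\{1,\ln(1/\delta)/(4BT)\}$. The right side is then at most $2CT\delta^{1/4}$, which is at most $T/2$ for small $\delta_0$. Inequality (6) gives $\mathrm{Reg}\ge\varepsilon\gamma_0T/4$. □

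## C Proof of Theorem 5.4

Let $\beta_1$ be the largest $\alpha\in[0,1]$ for which (1) holds with its right side multiplied by $\alpha$.

**Lemma C.1.** $1-\beta_1\le1-\beta\le mH_m(1-\beta_1)$.

*Proof.* The first inequality is the case $l=0$, $j=1$ of (2). For the second, apply the definition of $\beta_1$ to a team $(b^l,p)$ with $l<m$. Replacing one of its first $l$ entries changes nothing. So replacing a uniform one of its other entries preserves, in expectation, at least the fraction
$$\Big(1-\frac{m(1-\beta_1)}{m-l}\Big)_+$$
of its value. Iterate, and use $\prod_l(1-x_l)_+\ge1-\sum_lx_l$. □

*Proof of Theorem 5.4.* Theorem 5.1 attains the factor $\beta$.

**The bound in terms of $\beta$.** Repeat the proof of (5) with $\alpha$-regret and $k=m+1$. Now (4) gives
$$\gamma_0X_i(E_i)\le(1-\alpha)U_b(p)T+\mathrm{Reg}_\alpha.$$
An attainable $\alpha$ must therefore satisfy $1-\alpha\ge\gamma_0/(2U_b(p))$. Taking the supremum over violations of (1) gives $1-\alpha\ge(1-\beta_1)/2$. Apply Lemma C.1.

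**The bound in terms of $\kappa$.** Fix $b$ and $p$, and let the outcomes be $\mathrm{Bern}(b)$. Before round 1, choose distinct experts $i_1,\dots,i_m$ uniformly. Expert $i_h$ always reports $p_h$, and everyone else reports $b$.

Suppose $i_h$ reported $b$ instead. Given the other chosen experts, her identity would be uniform among $k-m+1$ experts and independent of everything the learner sees. She would then expect at most $mT/(k-m+1)$ selections. By reporting $p_h$, she obtains at most $\mathrm{Gain}$ more.

A team with no chosen expert has value $U_b(b^m)$, and every team has value at most $1$. Hence
$$\mathrm{Reg}_\alpha\ge T\big(\alpha U_b(p)-U_b(b^m)\big)-\frac{m^2T}{k-m+1}-m\,\mathrm{Gain}.$$
If $\alpha>\kappa$ and $\mathrm{Gain}=o(T)$, this is linear in $T$ for suitable $b,p$ and large fixed $k$.

**Submodular utilities.** Let $\Phi$ be submodular and let $A$ be a uniform subset of $P$ of size $y|P|$. Expected marginal values decrease along a random ordering of $P$, so
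$$\mathbb E\Phi(A)\ge(1-y)\Phi(\emptyset)+y\Phi(P).$$
The case $j=l$ of (2) is trivial. Otherwise put $x=j/m$ and note that $y=(m-j)/(m-l)\ge1-x$. With monotonicity, the inequality above gives
$$\mathbb E_AU_b(b^j,p_A)\ \ge\ x\,U_b(b^j)+(1-x)\,U_b(b^j,p)\ \ge\ x\,U_b(b^j)+(1-x)\,U_b(b^l,p). \tag{8}$$
It also gives $U_b(b^j)\ge xU_b(b^m)$. So for $\alpha\le\kappa$, the right side of (8) is at least $(x^2\alpha+1-x)U_b(b^l,p)$. If also $\alpha\le1/2$, then
$$x^2\alpha+1-x-\alpha=(1-x)\big(1-\alpha(1+x)\big)\ge0.$$
Thus $\beta\ge\min\{\kappa,1/2\}$. Together with $\alpha^*\le\kappa$, this proves the equivalence.

For $u=\max_js(p_j,r)$, which is monotone submodular, we have $U_b(b^j)=U_b(b^m)$ for $j\ge1$. Then (8) gives the factor $x\kappa+1-x\ge\kappa$. So $\beta=\alpha^*=\kappa$. □

## D Proofs for the Full Bandit Feedback Setting

*Proof of Theorem 6.1.* **Regret.** The loss estimates are nonnegative and unbiased, have second moments at most $N/\gamma$, and do not depend on the temperatures. For fixed $\sigma$, the second-order bound for exponential weights gives expected regret at most $\sigma\ln N+TN/(2\gamma\sigma)$. Average over $\sigma$ and add $\gamma T$ for exploration.

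**Removing the sampling noise.** Fix an expert $i$, a scenario and a target round $n$. Put
$$D_A=\sum_{j\in A}\sum_{t<n}(p_{t,j}-b_t)^2,\qquad W(S)=\sum_{t<n}\big(U_{b_t}(b_t^m)-U_{b_t}(p_{t,S})\big).$$
Strong replacement-properness and (3) give $cD_S\le W(S)\le MD_S$. Let $x(\sigma)$ be the probability of selecting $i$ under the weights $e^{-W(S)/\sigma}$.

Up to a shift common to all teams, $\hat L(S)-W(S)$ is a martingale with second moment at most $TN/\gamma$. The expected maximum of its absolute value over teams is at most $NT^{5/8}$. The selection probability is $1/(2\sigma)$-Lipschitz in the sup norm of the losses. So, under any strategy, using $x(\sigma)$ changes the expected selection probability by at most $NT^{-1/24}/2$.

**Comparing strategies.** The values $W(S)$ for $S\not\ni i$ are determined by the scenario. Let $W^*$ be their minimum.

Suppose $\sigma<W^*$ and $i$ is truthful. For each $S\not\ni i$, strong replacement-properness provides a team $S'\ni i$ with
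$$W(S')\le W(S)-cD_S\le W(S)-(c/M)W^*.$$
Hence $1-x_{\rm truth}(\sigma)\le Ne^{-cW^*/(M\sigma)}$. The integral of this bound against $d\sigma/\sigma$ over $\sigma<W^*$ is at most $NM/c$.

Suppose $\sigma\ge W^*$. The teams without $i$ have total weight at least $1/e$. A team $A\cup\{i\}$ has weight at most $e^{-cD_A/\sigma}$ under any strategy, and at least $e^{-MD_A/\sigma}$ under truthful reporting. Thus
$$x_{\rm strategy}(\sigma)-x_{\rm truth}(\sigma)\le e\sum_A\big(e^{-cD_A/\sigma}-e^{-MD_A/\sigma}\big),$$
where $A$ ranges over the sets of $m-1$ rivals. By Frullani's formula, the integral of the right side against $d\sigma/\sigma$ is at most $eN\ln(M/c)\le NM/c$.

The variable $\ln\sigma$ has density $12/\ln T$. The gain at round $n$ is therefore at most $24NM/(c\ln T)+NT^{-1/24}$. Sum over $n$.

**Modular utilities.** Here (1), applied to a constant report vector, says that $s$ is a proper score. Her report affects $\hat L$ only when the explored team contains her. In that case $Y_t=1$ weakly increases every later selection probability, and truthful reporting maximizes $\Pr[Y_t=1]$. The supermartingale argument of Lemma A.2 gives $\mathrm{Gain}=0$. □

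*Proof of Theorem 6.2.* Take $b,\rho$ from Lemma B.1. In a *test round*, the outcome is $\mathrm{Bern}(b)$ and the rivals of $i$ report independent samples from $\rho$. Teams without $i$ have a common value $V_0$. If she is truthful, teams with her have a common value $V_1$, and $V_1>V_0$ by strong replacement-properness. By Lemma B.1, some report near $b$ raises this value to $V_2>V_1$. Put
$$\theta=\frac{V_2-V_0}{V_1-V_0}>1.$$

In a *consensus round*, everyone reports the true probability $b'$, and all teams have value $\Gamma(b')=U_{b'}((b')^m)$. Strong replacement-properness gives $\tfrac12(\Gamma(0)+\Gamma(1))\ge\Gamma(1/2)+cm/4$, so $\Gamma$ is not constant. Fix $\bar V$ in the interior of its range.

There is $z_0\in(0,1]$ such that the following environment exists for every $z\in[0,z_0]$. Use test rounds with probability $z/(V_1-V_0)$. Otherwise use consensus rounds, choosing $b'$ so that teams without $i$ have overall value $\bar V$. Teams with $i$ then have value $\bar V+z$ if she is truthful, and $\bar V+\theta z$ if she deviates in the test rounds.

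Under one-bit feedback, these values determine the law of everything the learner sees. Let $X(z)$ be her expected number of selections when her teams have advantage $z$. Then
$$X(\theta z)\le X(z)+\mathrm{Gain}\qquad(0\le z\le z_0). \tag{9}$$

At $z=0$ the feedback law does not depend on which expert is $i$. We may therefore choose $i$ with $X(0)\le mT/k\le T-T/k$. Coupling the feedback bits gives $X(z)\le X(0)+T^2z$. By (4), $X(z_0)\ge T-\mathrm{Reg}/z_0$.

Let $n=\lceil\log_\theta(4kT)\rceil$ and apply (9) $n$ times, starting from $z_0\theta^{-n}\le1/(4kT)$. This gives
$$n\cdot\mathrm{Gain}\ \ge\ \frac{3T}{4k}-\frac{\mathrm{Reg}}{z_0}.$$
If $\mathrm{Reg}\le z_0T/(4k)$, then $\mathrm{Gain}\ge T/(2kn)=\Omega(T/\ln T)$. □
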